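# The Joint Range of Partial Generalized Measures of Correlation and Partial Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-free regression analysis often reports several partial Generalized Measures of Correlation (pGMCs) and several partial correlations of nonparametric residuals. We determine which values can occur together for a random vector with finite second moments. All these measures are functions of the expected conditional covariance matrices. For any collection of conditioning sets, we show that such matrices are attainable if and only if they vanish on the conditioned variables and an explicit partial block matrix has a positive semidefinite completion. This includes the boundary cases, which we realize by Riesz products. Interior points are also attained by finite normal mixtures. The pGMCs alone obey only the rules of monotonicity and functional dependence, but jointly with partial correlations they obey further inequalities from three variables onward. For instance, suppose that none of $p$ variables is a function of the others, and that every ordered pair has partial correlation $\rho$ and pGMC $r^2$ given the rest. Then the exact range is $\rho^2\le r^2<1$ together with $r^2>(p\rho-1)/(p-1)$. When responses and covariates are distinct, we also identify the collections of conditioning sets for which the law of total covariance is the only constraint, for every number of responses.

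## 1 Introduction

Measures of partial dependence are seldom used one at a time. A study of variable importance compares many groups of covariates, a network analysis treats each variable in turn as the response, and a sensitivity analysis bounds unobserved measures by observed ones. In each case one needs to know how the measures restrict each other.

Let $X=(X_1,\ldots,X_p)^\top$ have finite second moments. For $S\subseteq[p]=\{1,\ldots,p\}$, put
$$
\varepsilon_S=X-\mathrm E(X|X_S),\qquad K_S=\mathrm E(\varepsilon_S\varepsilon_S^\top)=\mathrm E\{\mathrm{Cov}(X|X_S)\}.
$$
For $S\subseteq T$, the pGMC of Cai, Guo and Zhong (2022), and the partial correlation with which they compare it, are
$$
r^2(X_j,X_{T\setminus S}|X_S)=1-\frac{K_T(j,j)}{K_S(j,j)},\qquad
\rho(X_i,X_j|X_S)=\frac{K_S(i,j)}{\sqrt{K_S(i,i)K_S(j,j)}},
\tag{1.1}
$$
whenever the denominators are positive. Taking $S=\emptyset$ in the first formula gives $\mathrm{GMC}(X_j|X_T)$ of Zheng, Shi and Zhang (2012). Proposition 3.1 of Cai, Guo and Zhong lists relations among these quantities, including monotonicity and $r^2\ge\rho^2$. We ask what the complete list is. Fix a collection $\mathcal S$ of subsets of $[p]$ with $\emptyset\in\mathcal S$, and call $(K_S)_{S\in\mathcal S}$ the *table* of $X$. The problem is to decide which families of matrices are *attainable*, meaning that they form the table of some square-integrable $X$.

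For linear regressions, one covariance matrix determines the whole table. Bedford and Cooke (2002) gave free parametrizations by partial correlations, and Freidling and Zhao (2023) used the algebraic relations among linear partial $R^2$ values for sensitivity analysis. Those relations fail for nonparametric regressions. Work on the nonparametric quantities has concentrated on inference (Doksum and Samarov, 1995; Shah and Peters, 2020; Williamson et al., 2021) and on bounds involving nested conditioning sets (Chernozhukov et al., 2021).

The closest attainability results that we know concern a single scalar criterion. Cover and Van Campenhout (1977) and Van Campenhout (1980) showed that the Bayes errors of feature subsets are essentially unrestricted apart from monotonicity. Chen and Waggoner (2016) proved a similar statement for the value of information. For entropy in place of variance, there are inequalities beyond the elementary ones (Zhang and Yeung, 1998), and the validity of conditional inequalities is undecidable (Li, 2023).

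We show that the variance problem also has inequalities beyond the elementary ones, and that it nevertheless has an exact solution. There are three main features. First, the criterion is a single matrix completion problem of order $p|\mathcal S|$, with no auxiliary variables or conditioning sets. Second, it treats all responses and their cross-covariances at once, while the same real variables also serve as covariates. Third, it includes the boundary, where partial mean independence and the equality $r^2=\rho^2$ occur. The most difficult step is the construction of a distribution with these exact properties.

Section 2 gives the characterization, and Section 3 applies it to the two measures in (1.1). Section 4 treats responses that are distinct from the covariates. Section 5 contains numerical examples and Section 6 concludes. The proofs of the theorems, proposition and corollaries are in the supplementary materials at the end.

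## 2 Attainable tables

### 2.1 The characterization

The law of total covariance gives
$$
0\preceq K_T\preceq K_S\qquad (S\subseteq T),
\tag{2.1}
$$
where $\preceq$ is the positive semidefinite order. This contains both the monotonicity of the pGMC and the inequality $r^2\ge\rho^2$. It comes from the identity $\mathrm E(\varepsilon_S\varepsilon_T^\top)=K_T$, which we now impose on all pairs simultaneously.

Let $K=(K_S)_{S\in\mathcal S}$ be any family of symmetric $p\times p$ matrices. Write $S\sqsubseteq T$ if $K_T(j,j)=0$ for every $j\in S$. For the table of $X$, this says that $X_S$ is almost surely a function of $X_T$. Consider two conditions.

**(C1)** $K_S(j,j)=0$ whenever $j\in S$.

**(C2)** There is a positive semidefinite block matrix $\Gamma=(\Gamma_{ST})_{S,T\in\mathcal S}$ such that $\Gamma_{ST}=K_T$ whenever $S\sqsubseteq T$.

Call $K$ *nondegenerate* if $K_S(j,j)>0$ for all $j\notin S$. For a nondegenerate family satisfying (C1), the relation $\sqsubseteq$ is ordinary inclusion.

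**Theorem 2.1.** *A family $K$ is attainable if and only if it satisfies (C1) and (C2). In that case $X$ can be chosen with all moments finite.*

Necessity follows by taking $\Gamma_{ST}=\mathrm E(\varepsilon_S\varepsilon_T^\top)$. Conversely, a factorization of $\Gamma$ gives vectors and subspaces with the required angles. We must turn the orthogonal projections onto these subspaces into conditional expectations given the variables themselves. The next proposition does so. Here $P_L$ denotes orthogonal projection onto $L$.

**Proposition 2.1.** *Let $L_a\subseteq M_a$ be finitely many pairs of subspaces of $\mathbb R^d$, one of which is $(\{0\},\{0\})$. Suppose that $L_a\subseteq M_b$ implies $M_a\subseteq M_b$. Then there is a random vector $G$ with mean zero, identity covariance and all moments finite such that*
$$
\mathrm E(G\,|\,P_{L_a}G)=P_{M_a}G\qquad\text{for every }a.
$$

For a standard normal $G$, the left side would be $P_{L_a}G$. The proposition says that $P_{L_a}G$ can instead reveal the larger projection $P_{M_a}G$ while leaving the orthogonal component with conditional mean zero.

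**Remark 2.1.** The necessity argument uses a familiar property of Gram matrices. See Satopää et al. (2017) for its use with several calibrated forecasts of one outcome. Our proof of sufficiency uses Riesz products (Zygmund, 1959, Chapter V) and the classical fact that their defining exponentials are uncorrelated (Peyrière, 1975). The additional step is to position the frequencies so that all the required conditional means are preserved exactly.

By Theorem 2.1, the attainable set is semialgebraic. Tarski's decision procedure therefore settles any implication among finitely many polynomial equations and inequalities, with rational coefficients, in the measures (1.1).

### 2.2 Regular distributions and linear inequalities

The laws from Proposition 2.1 may be singular, but this matters only on the boundary. Let $\mathcal V$ be the vector space of families of symmetric matrices in which the rows and columns of $K_S$ indexed by $S$ vanish. A *completion* of $K$ is a positive semidefinite block matrix $\Gamma$ with $\Gamma_{ST}=K_T$ for $S\subseteq T$. Let $\mathcal C$ consist of the members of $\mathcal V$ that have a completion.

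**Theorem 2.2.**

1. *$\mathcal C$ is a closed convex cone with nonempty interior in $\mathcal V$. It is the closure of the set of attainable tables, and all its nondegenerate members are attainable.*
2. *Every interior point of $\mathcal C$ is attained by a finitely supported law, and also by a finite mixture of normal laws with a common covariance matrix $\sigma^2I$, $\sigma>0$.*
3. *A linear functional $\Lambda$ on $\mathcal V$ is nonnegative on all attainable tables if and only if*
$$
\Lambda(K)=\sum_{(S,T):\ S\subseteq T\text{ or }T\subseteq S}\mathrm{tr}(Q_{ST}K_{S\cup T})
\tag{2.2}
$$
*for a positive semidefinite block matrix $Q$ whose blocks vanish at all non-nested pairs.*

On the table of $X$, the right side of (2.2) equals $\mathrm E\sum_{S,T}\varepsilon_S^\top Q_{ST}\varepsilon_T$. Thus every valid linear inequality among expected conditional covariances is the expectation of a sum of squares of linear combinations of residuals.

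## 3 The joint range of pGMCs and partial correlations

### 3.1 Each family on its own

In this section $\mathcal S$ consists of all subsets of $[p]$. Write $g_j(S)=\mathrm{GMC}(X_j|X_S)$. These numbers determine the pGMCs, since the first ratio in (1.1) equals $\{g_j(T)-g_j(S)\}/\{1-g_j(S)\}$.

**Corollary 3.1.**

1. *Numbers $g_j(S)$ are the GMCs of a square-integrable vector with nonconstant coordinates if and only if the following hold: $g_j(\emptyset)=0$; $g_j(S)=1$ for $j\in S$; each $g_j$ is nondecreasing; and $g_k(S)=1$ implies $g_j(S\cup\{k\})=g_j(S)$ for all $j$. The vector can be chosen so that every $K_S$ is diagonal.*
2. *For each $S\ne[p]$, choose any positive definite correlation matrix indexed by $[p]\setminus S$. Some finite normal mixture has all of these as its matrices of partial correlations.*

So neither family, taken alone, obeys a hidden inequality.

**Remark 3.1.** One statement in Proposition 3.1(5) of Cai, Guo and Zhong needs correction. The condition $\mathrm E(Y|Z)=\mathrm E(Y)$ does not imply $\mathrm{GMC}(Y|Z,W)=\mathrm{GMC}(Y|W)$. For $Y=ZW$ with independent symmetric signs $Z$ and $W$, the two sides are $1$ and $0$.

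**Remark 3.2.** Part 1 permits $g_3(\{1\})=g_3(\{2\})=g_3(\{1,2\})>0$. A nonconstant function of $X_1$ then equals a function of $X_2$, which is impossible under an everywhere positive density. Hence normal mixtures cannot attain the whole boundary.

### 3.2 The two families together

For $p\ge2$ and $i\ne j$, let $X_{-ij}$ denote the remaining variables, and put
$$
r_{ij}^2=r^2(X_i,X_j|X_{-ij}),\qquad \rho_{ij}=\rho(X_i,X_j|X_{-ij}),\qquad
\gamma_{ij}=\sqrt{(1-r_{ij}^2)(1-r_{ji}^2)}.
$$
These are the natural edge weights of a model-free dependence network. For them, the criterion reduces to one matrix of order $p$.

**Theorem 3.1.** *Let $r_{ij}^2\in[0,1)$ and $\rho_{ij}=\rho_{ji}$ be given for all $i\neq j$. They are attained by a square-integrable vector, no coordinate of which is almost surely a function of the others, if and only if $\rho_{ij}^2\le r_{ij}^2$ for all $i\ne j$ and there is a positive definite correlation matrix $C$ with*
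$$
\left\{(1-\rho_{ij}^2)C_{ij}+\rho_{ij}\gamma_{ij}\right\}^2\le(r_{ij}^2-\rho_{ij}^2)(r_{ji}^2-\rho_{ij}^2)\qquad(i\ne j).
\tag{3.1}
$$

For a normal vector, $r_{ij}^2=\rho_{ij}^2$, and (3.1) gives the classical requirement that the matrix with unit diagonal and off-diagonal entries $-\rho_{ij}$ be positive definite. Nonparametric partial correlations can violate this requirement. Theorem 3.1 says exactly how much nonlinear dependence, measured by $r_{ij}^2-\rho_{ij}^2$, a violation needs.

**Corollary 3.2.** *In the setting of Theorem 3.1, the following hold.*

1. *Every attainable array satisfies*
$$
\binom p2^{-1}\sum_{i<j}\frac{\sqrt{(1-r_{ij}^2)(1-r_{ji}^2)}}{1-\rho_{ij}}<\frac p{p-1}.
\tag{3.2}
$$
2. *The constant array $r_{ij}^2=r^2\in[0,1)$, $\rho_{ij}=\rho$ is attainable if and only if*
$$
r^2\ge\rho^2\qquad\text{and}\qquad r^2>\frac{p\rho-1}{p-1}.
\tag{3.3}
$$
3. *For each $p\ge3$, some array violates (3.2) but becomes attainable after changing the three entries of a single pair, whichever pair is chosen.*

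The second bound in (3.3) exceeds the first by $(1-\rho)\{\rho-1/(p-1)\}$. For fixed $\rho>0$ and growing $p$, the sharp lower bound on the pGMC therefore tends to $\rho$, rather than $\rho^2$. Part 3 shows that (3.2) cannot be deduced from valid constraints that each omit some pair.

## 4 Special case: Responses distinct from the covariates

Suppose now that $Y\in\mathbb R^q$ is a square-integrable response on which we never condition, and let $K_S=\mathrm E\{\mathrm{Cov}(Y|X_S)\}$.

**Corollary 4.1.** *A family $(K_S)_{S\in\mathcal S}$ of symmetric $q\times q$ matrices arises from some $(Y,X)$ if and only if it has a completion.*

The completion has order $q|\mathcal S|$, whatever the number of covariates. Numerical bounds on pGMCs of the responses, or on coefficients $K_S(i,j)/K_S(j,j)$, are homogeneous linear constraints on $K$. Suppose that some attainable table with positive denominators satisfies such constraints. Normalizing the denominator of any further ratio of this kind to one then gives its sharp bounds as the values of two semidefinite programs. These bounds use the stated constraints only, with no other knowledge of the distribution.

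We next determine when (2.1) already guarantees a completion. Order $\mathcal S$ by inclusion and adjoin a new largest element to obtain $\mathcal S^+$. A *crown* consists of distinct elements $S_1,\ldots,S_m,T_1,\ldots,T_m$, with $m\ge3$, whose only strict comparabilities are $S_i<T_i$ and $S_i<T_{i+1}$. Indices are taken modulo $m$.

**Theorem 4.1.** *The following are equivalent.*

1. *For every $q$, every family of $q\times q$ matrices satisfying (2.1) on $\mathcal S$ arises from some $(Y,X)$.*
2. *$\mathcal S^+$ is a lattice that contains no crown.*

Hence monotonicity suffices for nested models, and for the four conditioning sets formed from two groups $Z$ and $W$. It fails for the eight sets formed from three groups.

**Remark 4.1.** Theorem 4.1 was suggested by dilation theory. Parrott (1970) found an obstruction for three commuting contractions, and Davidson (1995) classified the digraph algebras whose locally contractive representations are completely contractive. Our theorem is an analogue of that classification, and we give a direct proof.

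## 5 Numerical examples

**Example A.** Let $p=3$, $K_\emptyset=28I$ and $K_{[3]}=0$. For distinct $i,j,k$, let $K_{\{j,k\}}$ have the single nonzero entry $7$ at $(i,i)$. Let $K_{\{k\}}$ equal $\begin{pmatrix}16&12\\12&16\end{pmatrix}$ on coordinates $i,j$ and vanish elsewhere. This family satisfies (2.1), with $\rho_{ij}=3/4$ and $r_{ij}^2=9/16$. It is not attainable, because (3.3) requires $r^2>5/8$.

There is also a linear certificate. Every square-integrable triple satisfies
$$
\sum_{i<j}\mathrm E\{\mathrm{Var}(X_i-X_j|X_{-ij})\}\ \ge\ \frac43\sum_i\mathrm E\{\mathrm{Var}(X_i|X_{-i})\},
\tag{5.1}
$$
whereas the two sides here are $24$ and $28$. To prove (5.1), let $d_{ij}=-d_{ji}$ be the residual of $X_i-X_j$ given the third variable. Then $d_{ij}+d_{ik}$ equals $2X_i$ minus a function of $X_{-i}$, so its second moment is at least $4\mathrm E\{\mathrm{Var}(X_i|X_{-i})\}$. Now take expectations in
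$$
\sum_i(d_{ij}+d_{ik})^2+(d_{12}+d_{23}+d_{31})^2=3\sum_{i<j}d_{ij}^2 .
$$

**Example B.** Table 1 evaluates (3.3). Even modest partial correlations force substantial nonlinear dependence when many variables share them.

*Table 1. Infimum of the common pGMC for a given common partial correlation.*

| $\rho$ | earlier bound $\rho^2$ | $p=3$ | $p=5$ | $p=10$ | $p=50$ |
|---|---|---|---|---|---|
| 0.10 | 0.010 | 0.010 | 0.010 | 0.010 | 0.082 |
| 0.30 | 0.090 | 0.090 | 0.125 | 0.222 | 0.286 |
| 0.50 | 0.250 | 0.250 | 0.375 | 0.444 | 0.490 |
| 0.75 | 0.563 | 0.625 | 0.688 | 0.722 | 0.745 |

## 6 Conclusion

We have reduced the joint attainability of pGMCs and nonparametric partial correlations to positive semidefinite completion. The criterion yields all linear inequalities among expected conditional covariances, and the exact multivariate replacement for $r^2\ge\rho^2$. Our results concern population values and allow arbitrary marginal distributions. We leave open the range under prescribed marginals, and the distribution theory of estimators constrained to lie in $\mathcal C$.

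## Supplementary materials: Proofs

### S.1 Proof of Proposition 2.1

We may assume $d\ge1$. Square the Fourier transform of a nonzero real radial function in $C_c^\infty(\mathbb R^d)$, then normalize and rescale. This gives a radial Schwartz probability density $f$ with identity covariance. Its characteristic function $\phi$ is smooth, radial and supported in a ball $\{|t|\le R\}$.

The hypothesis, applied to the zero pair, shows that $L_a=\{0\}$ implies $M_a=\{0\}$. For such $a$ we need only $\mathrm E G=0$. If every $L_a$ is zero, take $G$ with density $f$.

*Step 1: frequencies.* For each $a$ with $L_a\ne\{0\}$, choose $\ell_a\in L_a$ outside every $M_b$ that does not contain $L_a$. This is possible because a real vector space is not a finite union of proper subspaces. Fix a basis of $M_a$. Let $(a_k,\xi_k)_{k\ge1}$ run periodically through all pairs $(a,\xi)$ in which $L_a\neq\{0\}$ and $\xi$ is a basis vector of $M_a$ or $\sqrt2$ times one. Put
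$$
\omega_k=\lambda_k\ell_{a_k}+\xi_k\in M_{a_k},
$$
with $\lambda_k$ to be chosen.

Call $k$ *inner for $b$* if $L_{a_k}\subseteq M_b$, and *outer for $b$* otherwise. In the inner case the hypothesis gives $\omega_k\in M_b$. In the outer case $\mathrm{dist}(\ell_{a_k},M_b)>0$. We can therefore choose $\lambda_1,\lambda_2,\ldots$ successively so large that
$$
\mathrm{dist}\Big(\sum_{k\le m}n_k\omega_k,\ M_b\Big)>R+m
\tag{S.1}
$$
whenever $m$ is outer for $b$, the $n_k$ are integers with $|n_k|\le2$, and $n_m\ne0$. Each stage imposes finitely many conditions. Note that every index is outer for the zero pair.

*Step 2: the distribution.* The nonnegative function
$$
f_n(x)=f(x)\prod_{k\le n}\{1+\cos(\omega_k^\top x)\}
$$
has Fourier transform
$$
\psi_n(t)=\sum_{\nu\in\{-1,0,1\}^n}2^{-\sum_k|\nu_k|}\,\phi\{t+\omega(\nu)\},\qquad \omega(\nu)=\sum_k\nu_k\omega_k .
\tag{S.2}
$$
By (S.1) for the zero pair, a term whose last nonzero index is $m$ vanishes on $\{|t|\le m\}$. Thus $\psi_n=\phi$ on the unit ball, so $f_n$ is a probability density. Moreover, the sequence $\psi_n$ is eventually constant on each ball. Its limit $\psi$ is the locally finite sum (S.2) over all finitely supported $\nu$.

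By Lévy's continuity theorem, $\psi$ is the characteristic function of some $G$. Since $\psi=\phi$ near zero, $G$ has all moments finite, mean zero and identity covariance.

*Step 3: conditional means.* Fix $b$, $t\in M_b$ and $w\perp M_b$. We claim that every term of $\psi$ has derivative zero at $t$ in the direction $w$.

If $\nu$ is supported on inner indices, then $t+\omega(\nu)\in M_b$, and the claim follows because $\phi$ is radial. Otherwise let $m$ be the last outer index with $\nu_m\ne0$. The later summands of $\omega(\nu)$ lie in $M_b$, so (S.1) gives $\mathrm{dist}\{\omega(\nu),M_b\}>R$. That term vanishes near $t$, which proves the claim.

It follows that $\mathrm E\{(w^\top G)e^{\mathrm it^\top G}\}=0$ for all $t\in M_b$. Uniqueness of Fourier transforms of finite signed measures gives $\mathrm E(w^\top G|P_{M_b}G)=0$. Hence
$$
\mathrm E(G\,|\,P_{M_b}G)=P_{M_b}G .
\tag{S.3}
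$$

*Step 4: recovery of the larger projection.* Let $U_k=e^{\mathrm i\omega_k^\top G}$. By (S.1) for the zero pair, exactly one term survives in each of
$$
\mathrm EU_k=\psi(\omega_k)=\tfrac12,\qquad \mathrm E(U_k\overline U_l)=\psi(\omega_k-\omega_l)=\tfrac14\quad(k\ne l).
$$
The $U_k$ are therefore bounded and uncorrelated. Fix one of the pairs $(a,\xi)$, and let $J_n$ be the first $n$ indices at which it occurs. Then $n^{-1}\sum_{k\in J_n}U_k\to1/2$ in $L^2$. Equivalently,
$$
\frac2n\sum_{k\in J_n}\exp(\mathrm i\lambda_k\ell_a^\top G)\longrightarrow\exp(-\mathrm i\xi^\top G)\qquad\text{in }L^2 .
$$
So the right side is almost surely a measurable function of $P_{L_a}G$.

The continuous map $s\mapsto(e^{-\mathrm is},e^{-\mathrm i\sqrt2s})$ is injective on $\mathbb R$ and has a Borel left inverse. Applying this to each basis vector of $M_a$ shows that $P_{M_a}G$ is almost surely a function of $P_{L_a}G$. The converse holds because $L_a\subseteq M_a$. The two projections thus generate the same $\sigma$-field up to null sets, and (S.3) finishes the proof. ∎

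### S.2 Proof of Theorem 2.1

Let $K$ be the table of $X$. Condition (C1) is clear. If $S\sqsubseteq T$, then $\varepsilon_S-\varepsilon_T$ is a function of $X_T$ and is orthogonal to $\varepsilon_T$. Hence $\Gamma_{ST}=\mathrm E(\varepsilon_S\varepsilon_T^\top)$ satisfies (C2).

Conversely, assume (C1) and (C2), and factor $\Gamma_{ST}=V_S^\top V_T$ with $d\times p$ matrices $V_S$. The relation $\sqsubseteq$ is reflexive by (C1), and $\emptyset\sqsubseteq T$ always holds. For $S\sqsubseteq T$,
$$
(V_S-V_T)^\top(V_S-V_T)=K_S-K_T .
\tag{S.4}
$$
Thus $0\preceq K_T\preceq K_S$, which makes $\sqsubseteq$ transitive.

Let $x_1,\ldots,x_p$ be the columns of $V_\emptyset$, and put $L_T=\mathrm{span}\{x_j:j\in T\}$. Let $M_T$ be the span of the columns of all $V_\emptyset-V_S$ with $S\sqsubseteq T$. For these $S$, we have $(V_\emptyset-V_S)^\top V_T=K_T-K_T=0$. So the columns of $V_T$ are orthogonal to $M_T$, while those of $V_\emptyset-V_T$ belong to it. Therefore
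$$
(I-P_{M_T})V_\emptyset=V_T .
\tag{S.5}
$$
In particular, $x_j\in M_T$ if and only if $K_T(j,j)=0$. Hence $L_S\subseteq M_T$ if and only if $S\sqsubseteq T$.

Reflexivity now gives $L_S\subseteq M_S$, and transitivity shows that $L_S\subseteq M_T$ implies $M_S\subseteq M_T$. If $S\sqsubseteq\emptyset$, then (S.4), used in both directions, gives $V_S=V_\emptyset$. So $L_\emptyset=M_\emptyset=\{0\}$.

Take $G$ from Proposition 2.1 and set $X=V_\emptyset^\top G$. Then $X_T$ and $P_{L_T}G$ generate the same $\sigma$-field. By (S.5),
$$
\varepsilon_T=V_\emptyset^\top(I-P_{M_T})G=V_T^\top G,
$$
whose covariance matrix is $K_T$. ∎

### S.3 Proof of Theorem 2.2

*Part 1.* The set $\mathcal C$ is a convex cone containing every attainable table. It is closed because the diagonal of a positive semidefinite matrix bounds all its entries, so completions of a convergent sequence have a convergent subsequence. Its nondegenerate members are attainable by Theorem 2.1.

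The rows and columns of a completion indexed by $(S,j)$ with $j\in S$ vanish. Delete them to obtain a *reduced* matrix. Choose positive definite matrices $C_S$ indexed by $[p]\setminus S$, pad them with zeros, and put
$$
K_S=\eta^{2|S|}C_S .
\tag{S.6}
$$
Let $\Gamma_{ST}=K_{S\cup T}$ for nested pairs and $\Gamma_{ST}=0$ otherwise. Divide the rows and columns belonging to $S$ by $\eta^{|S|}$. The diagonal blocks become $C_S$, and all other blocks become $O(\eta)$. So the reduced matrix is positive definite for small $\eta>0$. This persists under small changes of $K$ in $\mathcal V$, and hence (S.6) is an interior point.

Diagonal entries are nonnegative throughout $\mathcal C$, so interior points are nondegenerate and therefore attainable. They are dense in $\mathcal C$ by convexity.

*Part 2.* Given $X$, round each coordinate down to a multiple of $2^{-n}$ and truncate it to $[-n,n]$, obtaining $X^{(n)}$. Then $X^{(n)}\to X$ in $L^2$, and $\sigma(X_S^{(n)})$ increases to $\sigma(X_S)$. By martingale convergence, the table of $X^{(n)}$ tends to that of $X$. Thus tables of centered, finitely supported laws are dense in $\mathcal C$.

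An interior point $K$ consequently lies in the interior of a full-dimensional simplex whose vertices are the tables of such laws $\mu_0,\ldots,\mu_N$. Under $\mu_a$, add independent symmetric noise $\pm\eta_a$ to each coordinate, where the $\eta_a>0$ are small and distinct. Each new coordinate determines its old value, its noise and the index $a$. The vertices move by $O(\eta_a^2)$, so $K$ stays in the interior. Keep the names $\mu_a$ for the new laws.

Let $F_0(t)$ be the table of the mixture $\sum_a t_a\mu_a$. Every $X_S$ with $S\neq\emptyset$ reveals $a$, and every component has mean zero. So $F_0(t)$ is the corresponding convex combination of the vertices. This proves the first assertion.

Next let $F_\sigma(t)$ be the table of $X^\sigma=X+\sigma\zeta$, where $X$ has this mixture law and $\zeta$ is an independent standard normal vector. For $\sigma>0$, Bayes' formula and dominated convergence show that $F_\sigma$ is continuous where all $t_a>0$.

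Let $c_0$ bound the coordinates of the support points in absolute value. Rounding to the nearest possible value recovers $X_S$ from $X_S^\sigma$, except with probability at most $\pi_\sigma$, where $\pi_\sigma\to0$ does not depend on $t$. For $j\notin S$ and $m_j=\mathrm E(X_j|X_S)$, it follows that
$$
\mathrm E(X_j^\sigma|X_S^\sigma)=\mathrm E(m_j|X_S^\sigma),\qquad
\mathrm E\left[\{\mathrm E(m_j|X_S^\sigma)-m_j\}^2\right]\le4c_0^2\pi_\sigma .
$$
Hence $F_\sigma\to F_0$ uniformly as $\sigma\to0$.

Take a closed ball centered at $K$ in the interior of the simplex. For small $\sigma$, the continuous map $y\mapsto K+y-F_\sigma(F_0^{-1}y)$ sends this ball into itself. Brouwer's fixed point theorem gives $t$ with $F_\sigma(t)=K$.

*Part 3.* If (2.2) holds and $\Gamma$ completes $K$, then $\Lambda(K)=\mathrm{tr}(Q\Gamma)\ge0$.

Conversely, let $\mathcal L$ be the linear space of reduced symmetric matrices that satisfy $\Gamma_{ST}=\Gamma_{TT}$ for $S\subseteq T$ once the zero rows and columns are restored. Regard $\Lambda$ as a functional on $\mathcal L$ through the diagonal blocks. By Part 1, it is nonnegative on the positive semidefinite members of $\mathcal L$, and $\mathcal L$ contains a positive definite matrix.

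If the relative interiors of two convex cones meet, the dual of their intersection is the sum of their duals (Rockafellar, 1970, Corollary 16.4.2). Hence $\Lambda$ agrees on $\mathcal L$ with $\mathrm{tr}(Q\Gamma)$ for some $Q\succeq0$. The blocks of $\Gamma$ at non-nested pairs are free in $\mathcal L$ and do not affect $\Lambda$, so those blocks of $Q$ vanish. Padding $Q$ with zeros gives (2.2). ∎

### S.4 Proof of Corollary 3.1

The conditions in Part 1 are necessary by (2.1), and because $g_k(S)=1$ means that $X_k$ is a function of $X_S$. For sufficiency, put $v_j=1-g_j\geq0$ and
$$
K_S=\mathrm{diag}_j\{v_j(S)\},\qquad \Gamma_{ST}=\mathrm{diag}_j\left[\min\{v_j(S),v_j(T)\}\right].
$$
The kernel $\min(s,t)$ is positive semidefinite on $[0,\infty)$, so $\Gamma\succeq0$. If $S\sqsubseteq T$, adding the elements of $S$ to $T$ one at a time gives $v_j(T)=v_j(S\cup T)\le v_j(S)$. Thus $\Gamma_{ST}=K_T$, and Theorem 2.1 applies.

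For Part 2, apply Theorem 2.2(2) to (S.6). ∎

### S.5 Proof of Theorem 3.1

Write $C[A]$ for the principal submatrix indexed by $A$. For $A=\{i,j\}$, let $H_A$ be the $2\times2$ matrix with diagonal entries $1/(1-r_{ij}^2)$ and $1/(1-r_{ji}^2)$, and off-diagonal entry $\rho_{ij}/\gamma_{ij}$. If $|\rho_{ij}|<1$ and $C$ is a correlation matrix, direct inversion gives
$$
(1-\rho_{ij}^2)(C[A]-H_A^{-1})=
\begin{pmatrix}
r_{ij}^2-\rho_{ij}^2&(1-\rho_{ij}^2)C_{ij}+\rho_{ij}\gamma_{ij}\\
(1-\rho_{ij}^2)C_{ij}+\rho_{ij}\gamma_{ij}&r_{ji}^2-\rho_{ij}^2
\end{pmatrix}.
$$
The conditions of the theorem are therefore equivalent to the existence of a positive definite correlation matrix $C$ with
$$
H_A\succeq C[A]^{-1}\qquad\text{for every pair }A .
\tag{S.7}
$$
Both versions imply $|\rho_{ij}|<1$.

*Necessity.* Rescale the coordinates so that each $z_i=X_i-\mathrm E(X_i|X_{-i})$ has variance one. This leaves (1.1) unchanged. Since $\mathrm E(z_iX_j)=\delta_{ij}$, the $z_i$ are linearly independent, and $C=\mathrm{Cov}(z)$ is a positive definite correlation matrix.

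Fix a pair $A$ and let $S=[p]\setminus A$. For $i\in A$, the variable $z_i$ is orthogonal to all square-integrable functions of $X_S$. So the $A$-coordinates of $\varepsilon_S$ and of $z$ have joint covariance matrix
$$
\begin{pmatrix}K_S[A]&I\\ I&C[A]\end{pmatrix}\succeq0 .
\tag{S.8}
$$
By (1.1), $K_S[A]=H_A$. Taking a Schur complement yields (S.7).

*Sufficiency.* Let $K^0$ be the table of $N(0,C^{-1})$, so that $K_S^0[S^c]=C[S^c]^{-1}$. For each pair $A$, pad $\Delta_A=H_A-C[A]^{-1}\succeq0$ with zeros, and put
$$
K_S=K_S^0+\sum_{A:\ A\cap S=\emptyset}\Delta_A .
$$
The summand belonging to $A$ has the completion
$$
\Gamma_{ST}=\Delta_A\,\mathbf 1(A\cap S=\emptyset)\,\mathbf 1(A\cap T=\emptyset).
$$
Hence $K\in\mathcal C$. It is nondegenerate because $K^0$ is, so it is attainable. Finally, $K_{[p]\setminus\{i\}}(i,i)=1$ and $K_{[p]\setminus A}[A]=H_A$. These give the prescribed measures and show that no coordinate is a function of the others. ∎

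### S.6 Proof of Corollary 3.2

By the Cauchy–Schwarz inequality,
$$
\sqrt{(r_{ij}^2-\rho_{ij}^2)(r_{ji}^2-\rho_{ij}^2)}+\gamma_{ij}\le1-\rho_{ij}^2 .
$$
So (3.1) implies $C_{ij}\le1-\gamma_{ij}/(1-\rho_{ij})$. Summing gives
$$
0<\mathbf 1^\top C\mathbf 1\le p^2-2\sum_{i<j}\frac{\gamma_{ij}}{1-\rho_{ij}},
$$
which is (3.2).

For a constant array, (3.2) is the second inequality in (3.3). Conversely, under (3.3) the number $c=1-(1-r^2)/(1-\rho)$ lies in $(-1/(p-1),1)$. The correlation matrix with all off-diagonal entries $c$ is then positive definite, and it satisfies (3.1) with equality.

For Part 3, the correlation matrix with off-diagonal entries $-1/(p-1)$ is positive semidefinite, with kernel spanned by $\mathbf 1$. A small increase of any one symmetric pair of entries makes it positive definite. It remains so when the other off-diagonal entries are replaced by $-\rho$, for some $\rho$ slightly above $1/(p-1)$. By symmetry, the same $\rho$ works for every choice of pair. The normal law with this precision matrix has $\rho_{ij}=\rho$ and $r_{ij}^2=\rho^2$ at all other pairs. For the constant array with these values, the left side of (3.2) is $1+\rho>p/(p-1)$. ∎

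### S.7 Proof of Corollary 4.1

The joint covariance matrix of the residuals of $Y$ is a completion. Conversely, let $\Gamma$ complete $K$, and put $D_S=\mathrm{diag}_j\{\mathbf 1(j\notin S)\}$. The family $D_S\oplus K_S$ on $p+q$ coordinates satisfies (C1), and its relation $\sqsubseteq$ on $\mathcal S$ is inclusion. The blocks $D_SD_T\oplus\Gamma_{ST}$ verify (C2). Apply Theorem 2.1. ∎

### S.8 Proof of Theorem 4.1

*2 implies 1.* Kelly and Rival (1974) proved that a finite lattice contains no crown if and only if it can be built up, one element at a time, through a chain of sublattices. Assign the zero matrix to the largest element of $\mathcal S^+$. Along such a chain we construct matrices $V_t$ with $V_t^\top V_u=K_u$ whenever $t\le u$.

Let $s$ be the next element. The earlier elements below $s$ are closed under joins, so they have a largest member $a$ if there are any. Similarly, the earlier elements above $s$ have a smallest member $b$ if there are any. If there are none above, put $V_b=0$ and $K_b=0$. Let $F=K_s-K_b\succeq0$. Below, $N$ denotes a matrix whose columns lie in new dimensions, orthogonal to all earlier columns.

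If no earlier element lies below $s$, take $V_s=V_b+N$ with $N^\top N=F$. Otherwise put $D=K_a-K_b\succeq F$. The matrix $\begin{pmatrix}D&F\\F&F\end{pmatrix}$ is positive semidefinite. Hence the Moore–Penrose inverse $D^+$ satisfies $DD^+F=F$ and $F-FD^+F\succeq0$. Take
$$
V_s=V_b+(V_a-V_b)D^+F+N,\qquad N^\top N=F-FD^+F .
$$
For earlier $t\le a$ we have $V_t^\top(V_a-V_b)=D$, so $V_t^\top V_s=K_b+F=K_s$. For earlier $t\ge b$ we have $(V_a-V_b)^\top V_t=0$, so $V_s^\top V_t=K_t$. Also $V_s^\top V_s=K_b+FD^+F+N^\top N=K_s$. The induction produces a completion, and Corollary 4.1 applies.

*1 implies 2.* Suppose that 2 fails. We first find $m\ge2$, pairwise incomparable $T_1,\ldots,T_m\in\mathcal S$, and distinct $S_1,\ldots,S_m\in\mathcal S$ with the following property. Each $S_i$ is a maximal common lower bound of $T_i$ and $T_{i+1}$, and lies below no other $T_k$.

If $\mathcal S^+$ is not a lattice, then two of its elements have no meet, since a finite meet-semilattice with a largest element is a lattice. These two elements have at least two maximal common lower bounds, which gives $m=2$. If $\mathcal S^+$ is a lattice with a crown, replace each lower element of the crown by $T_i\wedge T_{i+1}$.

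Take $q=m$, with coordinate vectors $e_1,\ldots,e_m$. For $c\in(0,1)$, put $c_1=\cdots=c_{m-1}=c$ and $c_m=-c$. Define a family as follows:

- $K_S=0$ if $S$ lies below no $T_i$.
- $K_S=e_ie_i^\top$ if $S$ lies below $T_i$ and below no other $T_k$; this includes $S=T_i$.
- $K_{S_i}$ equals $\begin{pmatrix}1&c_i\\c_i&1\end{pmatrix}^{-1}$ on coordinates $i,i+1$ and vanishes elsewhere.
- $K_S=\kappa I$ for all other $S$, where $\kappa I$ dominates all the preceding matrices.

The matrix $K_{S_i}$ dominates both $e_ie_i^\top$ and $e_{i+1}e_{i+1}^\top$. By maximality, a member of $\mathcal S$ strictly above $S_i$ lies below at most one $T_k$, and then $k\in\{i,i+1\}$. It follows that the family satisfies (2.1).

Suppose that it arises from $(Y,X)$, and let $z_i=Y_i-\mathrm E(Y_i|X_{T_i})$. Each $z_i$ has variance one. Since $S_i\subseteq T_i\cap T_{i+1}$, the matrix in (S.8) is again a covariance matrix, now with $S=S_i$, $A=\{i,i+1\}$ and $C=\mathrm{Cov}(z)$. Hence $C[A]\succeq K_{S_i}[A]^{-1}$. These two matrices have the same diagonal, so they are equal, and $\mathrm E(z_iz_{i+1})=c_i$. The triangle inequality in $L^2$ now gives
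$$
2=\|2z_1\|\le\sum_{i<m}\|z_i-z_{i+1}\|+\|z_m+z_1\|=m\sqrt{2-2c}.
$$
This is false for $c$ close to one. ∎
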